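\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Robustness--Adaptivity Tradeoff\\
of Stochastic Approximation for a Gaussian Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online estimator should be disturbed little by an outlier and should move
quickly after a change. Fukushima, Nitanda and Yamanishi studied this tradeoff
for one stochastic approximation rule, SRA, which discards large updates. We
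determine the best tradeoff over all rules
$\theta_t=\theta_{t-1}+\psi(Y_t-\theta_{t-1})$ for a $d$-dimensional Gaussian
mean with a fraction $\eps$ of arbitrary outliers. Suppose that, after a large
change, the rule must approach the new mean at speed $w\sqrt d$, with $w$ fixed.
As $\eps\to0$, the least worst-case long-run mean squared error has order
$\eps(d+\log(1/\eps))$. It is asymptotic to $2\eps\log(1/\eps)$ for fixed $d$,
and to $\eps d\,(w^2+w\sqrt{w^2+4})/2$ for $d\gg\log(1/\eps)$. Every rule that
down-weights large residuals, including SRA and clipping, has error at least of
order $\sqrt\eps\,d$. The optimal rules let an outlier move the estimate, but
only by a word of an error-correcting code, which the next clean observation
identifies and cancels. The matching lower bound in high dimension is a balance
between the entropy that outliers inject and the entropy that observations can
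remove.
\end{abstract}

\section{Introduction}

\subsection{Purpose of this paper}

When an observation lies far from the current estimate, it may be an outlier or
the first sign of a change. \citet{FNY} call the ability to withstand outliers
\emph{robustness} and the ability to follow changes \emph{adaptivity}, and they
ask for a quantitative account of the tradeoff. Their algorithm, SRA, is a
stochastic approximation (SA) scheme with a step size $\rho$ that skips every
update whose norm exceeds a threshold $\gamma$. They give an upper bound in terms
of $\rho$ and $\gamma$ for uniformly distributed outliers, and they leave other
outlier distributions open.

This paper asks how much can be gained by replacing the skipping rule with the
best possible function of the residual. We answer the question for the mean of a
Gaussian distribution with an arbitrary outlier distribution. The gain is
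polynomial in the outlier rate, and it cannot be obtained by any form of
down-weighting.

\subsection{Related work}

\subsubsection{Robust recursive estimation}

Robust SA goes back to \citet{MM}, who built on the minimax theory of
\citet{Huber}. \citet{Ruck} showed that a clipped correction is minimax for a
single filtering step. To treat outliers and level shifts together, he proposed
a heuristic filter with a delay window. \citet{ASK} optimized the error
nonlinearity of an adaptive filter for steady-state error at a fixed convergence
rate, under the simplifying assumptions usual in that field. Their formulation is
close in spirit to ours. \citet{SN} proved that suitably tuned clipped stochastic
gradient descent (SGD) is both adaptive to drift and robust to corruption, and
\citet{MG} analyzed the stationary law of quantile-clipped SGD under
contamination.

\subsubsection{Lower bounds for changing streams}

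\citet{LY} gave minimax bounds for locating change points under contamination.
\citet{TCLY} determined the delay of online detection for a contaminated
univariate stream up to logarithmic factors. \citet{GIZ} proved regret lower
bounds for learning under change points. These works allow unrestricted memory.
They do not describe the limits of SA, in which the estimate is the only thing
carried from one step to the next.

\subsubsection{Information-theoretic ideas from control}

We borrow two ideas. The first is that feedback cannot remove more entropy than
its observations supply \citep{TL}, which also underlies data-rate and rate--cost
bounds \citep{NE,KH}. The second is that a controller without memory can signal
to its successor by quantizing the state \citep{Wits,MS}. Our high-dimensional
construction uses random spherical codes \citep{Shannon}.

\subsection{Significance of this paper}

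\subsubsection{The optimal tradeoff, with sharp constants}

We prove lower bounds for every measurable update function, with no assumption of
monotonicity, smoothness or small steps, and we construct rules that match them
(Corollary~\ref{cor:main}). The match is up to a constant factor in all
dimensions. It is asymptotically exact in fixed dimension and in high dimension.
To our knowledge, neither the optimal order nor these constants were known.

\subsubsection{Suboptimality of skipping and clipping}

At the same speed of adaptation, SRA and clipped SGD have error at least of order
$\sqrt\eps\,d$ for every constant step size $\rho\le1$ and every threshold
(Theorem~\ref{thm:weight}). The optimum has order $\eps(d+\log(1/\eps))$. Thus
the one-step optimality of clipping does not extend to this long-run problem.
Clipping limits the size of the damage done by an outlier, whereas the optimal
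rules also limit its duration.

\section{Preliminaries}

This section defines the two sides of the tradeoff and lists the standard facts
that we use.

\subsection{Problem setting}

We use the mixture model of \citet{FNY} with Gaussian inliers, writing $\eps$ for
their $1-\alpha$. Let $B_1,B_2,\dots$ be Bernoulli($\eps$) variables, where
$0<\eps\le1/2$, and let $Z_0,Z_1,\dots$ be $\mathcal N(0,I_d)$ vectors, all
independent. We observe $Y_t=\mu+Z_t$ if $B_t=0$. If $B_t=1$, then $Y_t$ is an
independent draw from an outlier distribution $Q$. Throughout,
$Z\sim\mathcal N(0,I_d)$ and $\Lambda=\log(1/\eps)$.

A \emph{rule} is a measurable map $\psi:\R^d\to\R^d$ whose mean field
$h(a)=\E\psi(a+Z)$ exists for every $a$. It defines the SA scheme
\begin{equation}\label{eq:sa}
\theta_0=\mu+Z_0,\qquad \theta_t=\theta_{t-1}+\psi(Y_t-\theta_{t-1}).
\end{equation}
In this model, SRA with a constant step size is
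$\psi(y)=\rho y\ind\{\|y\|\le\gamma\}$, and clipped SGD is
$\psi(y)=\rho y\min(1,\gamma/\|y\|)$. We write $X_t=\theta_t-\mu$ for the error.
A \emph{clean step} takes the error $x$ to $x+\psi(Z-x)$.

Let $\E_T$ denote expectation averaged over $t=0,\dots,T-1$. We measure
robustness by the worst-case long-run error
\[
R(\psi)=\sup_Q\ \limsup_{T\to\infty}\ \E_T\|X_t\|^2 .
\]
We measure adaptivity to changes of size $\Delta$ by the \emph{speed}
\[
v_\Delta(\psi)=\inf\bigl\{\ip{h(a)}{a}/\|a\|:\ \Delta/2\le\|a\|\le3\Delta/2\bigr\}.
\]
This is the expected progress toward the mean per clean observation when the
estimate is off by about $\Delta$. If $\|\psi\|\le L$, the inequality
$\|x+y\|\le\|x\|+(\ip xy+\|y\|^2/2)/\|x\|$ shows that the distance itself falls
in this range by at least $(1-\eps)v_\Delta-\eps L-L^2/\Delta$ per step in
expectation. Neither $R$ nor $v_\Delta$ depends on $\mu$. The optimal tradeoff is
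\[
R^*=R^*(\eps,d,v,\Delta)=\inf\{R(\psi):\ v_\Delta(\psi)\ge v\}.
\]
Our asymptotic statements refer to the following regime, in which the change is
large and the speed is a fixed multiple of the noise level.

\begin{assumption}\label{ass}
The rate $\eps$ tends to $0$, and $d$ and $\Delta$ may depend on $\eps$. We have
$\Delta^2/(d+\Lambda)\to\infty$ and $v=w\sqrt d$ for a fixed $w>0$.
\end{assumption}

Let $P(w)=(w^2+w\sqrt{w^2+4})/2$ be the positive root of $\ell^2=w^2(1+\ell)$.

\subsection{Standard facts}

We write $\Ent$ for differential entropy and $I$ for mutual information. Besides
their elementary properties, we use the bound
$\Ent(X)\le\frac d2\log(2\pi e\,\E\|X\|^2/d)$ \citep{CT}. The norm $\|Z-x\|$ is
stochastically increasing in $\|x\|$. It also obeys Gaussian concentration, and
in particular $\Pr(\|Z\|>\sqrt d+z)\le e^{-z^2/2}$ \citep{BLM}. Finally, if $c$
is uniform on the unit sphere, $u$ is a unit vector and $\kappa\in(0,1)$ is
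fixed, then \citep{Shannon}
\begin{equation}\label{eq:cap}
\Pr(\ip cu\ge\kappa)=(1-\kappa^2)^{d/2}e^{o(d)}\qquad(d\to\infty).
\end{equation}

\section{Proposed algorithm}

A fast rule must jump when it sees a distant observation, even though that
observation may be an outlier. The rules of this section choose the jump so that
the next clean observation reveals it exactly. The jump can then be cancelled,
and the accuracy accumulated before it is recovered.

\subsection{Self-cancelling SA}

Fix a jump length $L$. In units of $L$, the noise is $N=Z/L$, and its size is
$s=\sqrt d/L$.

\begin{definition}\label{def:code}
Let $\kappa\in(0,1]$, $\delta\in(0,1/4]$, $K\ge1$ and $\beta=\delta^2/100$. A
$(\kappa,\delta,K)$-code with failure probability $p$ consists of a finite set
$\cC=-\cC$ of unit vectors and a measurable decoder $D:\R^d\to\cC\cup\{0\}$ with
the following properties.
\begin{description}
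\item[(C1)] $\ip{D(y)}{y}\ge\kappa\|y\|$ whenever $\|y\|\ge K$.
\item[(C2)] For each $c\in\cC$ and $\|x\|\le\delta$, we have $D(N+c-x)=c$ with
probability at least $1-p$.
\item[(C3)] For each $x$, with probability at least $1-p$, either $D(N-x)=0$ or
$\|x+D(N-x)\|\le\|x\|-\kappa/2$.
\item[(C4)] For each unit vector $u$, with probability at least $1-p$, both
$|\|N\|^2-s^2|\le\beta$ and $|\ip Nu|\le\beta$.
\end{description}
\end{definition}

Property (C1) provides speed, (C2) cancels a jump, and (C3) says that a clean
observation rarely causes a harmful jump. Property (C4) concerns only the noise.
It lets the rule judge from one residual whether its error is small.
Algorithm~\ref{alg} states the rule, which has the form \eqref{eq:sa}.

\begin{algorithm}[h]
\caption{Self-cancelling SA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A length $L$, a $(\kappa,\delta,K)$-code, and the step sizes
$\rho_0=\delta\eps$ and $\rho_1=\eps^{3/4}$.
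\FOR{$t=1,2,\dots$}
\STATE $y\leftarrow(Y_t-\theta_{t-1})/L$.
\IF{$D(y)\ne0$}
\STATE $\theta_t\leftarrow\theta_{t-1}+LD(y)$.
\ELSIF{$\|y\|^2\le s^2+\delta^2/4$}
\STATE $\theta_t\leftarrow\theta_{t-1}+\rho_0Ly$.
\ELSE
\STATE $\theta_t\leftarrow\theta_{t-1}+\rho_1Ly$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step size $\rho_0$ averages the noise. The larger step size $\rho_1$ repairs
the rare jumps that are not cancelled, such as those left by two consecutive
outliers.

\subsection{An explicit rule in fixed dimension}\label{sec:fixed}

Put $L_0=\sqrt{2\Lambda}$, $b=\sqrt{L_0}$ and $L=L_0+2b$. Given a residual $y$,
let $j$ be the first index with $|y_j|=\|y\|_\infty$, and define
\begin{equation}\label{eq:fixed}
\psi(y)=L\operatorname{sign}(y_j)\,e_j\,\ind\{|y_j|\ge L_0+b\}
+\frac{\rho L}{2\pi}\Bigl(\sin\frac{2\pi y_i}{L}\Bigr)_{i=1}^d,
\qquad\rho=\eps^{3/2}.
\end{equation}
The jumps lie in $L\mathbb Z^d$ and the second term is periodic, so the jumps
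never disturb the estimate modulo $L$. An update costs $O(d)$ operations.

\section{Tradeoff analysis}\label{sec:analysis}

We state the lower bounds, then the upper bounds, and then the comparison with
SRA. Appendix~\ref{app} contains the proofs.

\subsection{Lower bounds for all rules}

The first lemma limits the entropy that a single observation can remove.

\begin{lemma}\label{lem:ent}
Let $X$ be independent of $Z$ and have finite entropy. Let $f$ be measurable,
and suppose that $X$ and $X'=X+f(Z-X)$ have finite second moments. Then $X'$ has
a density, and
\[
\Ent(X')\ge\Ent(X)-\tfrac d2\log\bigl(1+\E\|X\|^2/d\bigr).
\]
\end{lemma}

An outlier in a random direction adds entropy to the error of any rule that
follows it. Balancing the two effects gives a non-asymptotic speed limit.

\begin{theorem}\label{thm:ent}
Let $R=R(\psi)<\infty$, $v=v_\Delta(\psi)>0$ and
$\lambda=2\sqrt{R+\eps d}/\Delta$. Then
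\[
(1-\lambda)\,v\le\Bigl(\sqrt{1+1/d}+2\lambda\Bigr)\frac{R}{\sqrt{\eps(R+\eps d)}} .
\]
\end{theorem}

See Appendices~\ref{app:lement} and~\ref{app:ent} for the proofs. For large $d$
and $\Delta$, the theorem reads $R^2\ge\eps v^2(R+\eps d)$, that is,
$R\ge\eps dP(v/\sqrt d)$. In low dimension another obstruction dominates: a jump
can be cancelled quickly only if it is too long to be mistaken for noise.

\begin{theorem}\label{thm:log}
For all $v_0,\eta>0$ there is $\eps_0>0$ with the following property. If
$\eps\le\eps_0$, $\Delta\ge1$ and $v_\Delta(\psi)\ge v_0$, then in every
dimension
\[
R(\psi)\ge(2-\eta)\,\eps\log(1/\eps).
\]
\end{theorem}

This is proved in Appendix~\ref{app:log}.

\subsection{Matching upper bounds}

The next lemma says that an outlier costs Algorithm~\ref{alg} little more than a
squared error of $L^2$ for one step.

\begin{lemma}\label{lem:dyn}
Fix $\kappa,\delta,K$ and $s_0$, and let $\eps$ be small enough in terms of these
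four numbers. If $s\le s_0$ and the code has failure probability $\eps^3$, then
the rule of Algorithm~\ref{alg} satisfies
\[
R(\psi)\le\eps L^2\Bigl(1+\sqrt{2\delta(1+s_0^2)}\Bigr)^2,\qquad
v_\Delta(\psi)\ge L\bigl(\kappa-8\sqrt d/\Delta\bigr)\quad\text{for }\Delta\ge4KL.
\]
\end{lemma}

\begin{lemma}\label{lem:code}
\textup{(a)} There is an absolute constant $C_0\ge1$ such that a
$(1/2,1/16,8)$-code with failure probability $\eps^3$ exists whenever
$L\ge C_0(\sqrt d+\sqrt{6\Lambda})$.

\textup{(b)} Fix $s>0$ and $0<\kappa<(1+s^2)^{-1/2}$, and let
$K=(3s+4)/\kappa$. For every sufficiently small $\delta$ there is $\nu>0$ such
that, for all large $d$ and $L=\sqrt d/s$, a $(\kappa,\delta,K)$-code with
failure probability $e^{-\nu d}$ exists.
\end{lemma}

\begin{theorem}\label{thm:up}
\textup{(a)} There are absolute constants $C$ and $\eps_0$ such that
$R^*\le C\eps(d+\Lambda+v^2)$ whenever $\eps\le\eps_0$ and
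$\Delta^2\ge C(d+\Lambda+v^2)$.

\textup{(b)} Under Assumption~\ref{ass} with $d/\Lambda\to\infty$, we have
$R^*\le(1+o(1))\,\eps dP(w)$.

\textup{(c)} Under Assumption~\ref{ass} with $d$ fixed, the rule \eqref{eq:fixed}
has $v_\Delta(\psi)\to\infty$ and $R(\psi)\le(2+o(1))\,\eps\Lambda$.
\end{theorem}

Appendices~\ref{app:dyn}--\ref{app:up} give the proofs. They remain valid when
the value of each outlier is chosen with knowledge of the past, although the
lower bounds need only i.i.d.\ outliers. Together, the bounds give our main
result.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, $R^*=\Theta\bigl(\eps(d+\log(1/\eps))\bigr)$, with
constants that depend only on $w$. Moreover,
\[
R^*=(1+o(1))\times
\begin{cases}
2\eps\log(1/\eps)&\text{if $d$ is fixed},\\[4pt]
\eps d\,\dfrac{w^2+w\sqrt{w^2+4}}{2}&\text{if }d/\log(1/\eps)\to\infty.
\end{cases}
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The second constant has a simple
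interpretation. To advance by $w\sqrt d$ in every direction with jumps of squared
length $\ell d$, a rule needs about $(1-w^2/\ell)^{-d/2}$ different jumps. One
clean observation can distinguish about $(1+\ell)^{d/2}$ of them. The two numbers
agree exactly when $\ell=P(w)$.

\subsection{Effect of down-weighting}

We call a rule \emph{down-weighting} if $\psi(y)=g(\|y\|)\,y$ for a nonincreasing
function $g:[0,\infty)\to[0,1]$. SRA and clipped SGD with $\rho\le1$ have this
form, as does SGD on the biweight or Student-$t$ loss.

\begin{theorem}\label{thm:weight}
There is an absolute constant $C$ such that every down-weighting rule with
$v_\Delta(\psi)\ge v>0$ for some $\Delta$ satisfies
\[
R(\psi)\ge C^{-1}\min\bigl(v^2,\ v\sqrt{\eps d},\ d\bigr).
\]
\end{theorem}

This is proved in Appendix~\ref{app:weight}. Under Assumption~\ref{ass}, the
bound is $C^{-1}w\sqrt\eps\,d$. Hence SRA misses the optimum by a factor at least
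of order $\eps^{-1/2}$ in high dimension, and $\eps^{-1/2}/\log(1/\eps)$ in fixed
dimension, however $\rho\le1$ and $\gamma$ are chosen.

\section{Conclusion}

We found the optimal tradeoff between long-run error and speed of adaptation for
SA applied to a contaminated Gaussian mean. Skipping and clipping are
polynomially far from it, and jumps that can be decoded and cancelled attain it.

The results have limits. The lower bounds concern the scheme \eqref{eq:sa} and do
not cover algorithms with further state, such as momentum or a window of past
observations. Speed refers to large changes, and our rules remove the last $O(L)$
of an error with their small steps. The high-dimensional codes are random and of
exponential size. An efficient rule with the sharp constant remains to be found,
as does the constant itself when $d\to\infty$ with $d=O(\log(1/\eps))$.

\begin{thebibliography}{99}
\bibitem[Al-Naffouri et~al.(2000)]{ASK}
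Al-Naffouri TY, Sayed AH, Kailath T (2000) On the selection of optimal
nonlinearities for stochastic gradient adaptive algorithms. In: Proc.\ ICASSP.
\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron S, Lugosi G, Massart P (2013) Concentration Inequalities. Oxford
University Press.
\bibitem[Cover and Thomas(2006)]{CT}
Cover TM, Thomas JA (2006) Elements of Information Theory, 2nd edn. Wiley.
\bibitem[Fukushima et~al.(2020)]{FNY}
Fukushima S, Nitanda A, Yamanishi K (2020) Online robust and adaptive learning
from data streams. arXiv:2007.12160.
\bibitem[Gafni et~al.(2026)]{GIZ}
Gafni T, Iyengar G, Zeevi A (2026) The cost of learning under multiple change
points. arXiv:2602.11406.
\bibitem[Huber(1964)]{Huber}
Huber PJ (1964) Robust estimation of a location parameter. Ann Math Stat
35:73--101.
\bibitem[Kostina and Hassibi(2016)]{KH}
Kostina V, Hassibi B (2016) Rate-cost tradeoffs in control. arXiv:1612.02126.
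\bibitem[Li and Yu(2021)]{LY}
Li M, Yu Y (2021) Adversarially robust change point detection. arXiv:2105.10417.
\bibitem[Martin and Masreliez(1975)]{MM}
Martin RD, Masreliez CJ (1975) Robust estimation via stochastic approximation.
IEEE Trans Inf Theory 21:263--271.
\bibitem[Merad and Ga\"iffas(2023)]{MG}
Merad I, Ga\"iffas S (2023) Robust stochastic optimization via gradient quantile
clipping. arXiv:2309.17316.
\bibitem[Mitter and Sahai(1999)]{MS}
Mitter S, Sahai A (1999) Information and control: Witsenhausen revisited. In:
Learning, Control and Hybrid Systems. Springer.
\bibitem[Nair and Evans(2004)]{NE}
Nair GN, Evans RJ (2004) Stabilizability of stochastic linear systems with finite
feedback data rates. SIAM J Control Optim 43:413--436.
\bibitem[Ruckdeschel(2010)]{Ruck}
Ruckdeschel P (2010) Optimally (distributional-)robust Kalman filtering,
arXiv:1004.3393; Optimally robust Kalman filtering at work, arXiv:1004.3895.
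\bibitem[Sankararaman and Narayanaswamy(2023)]{SN}
Sankararaman A, Narayanaswamy B (2023) Online robust non-stationary estimation.
In: NeurIPS 36.
\bibitem[Shannon(1959)]{Shannon}
Shannon CE (1959) Probability of error for optimal codes in a Gaussian channel.
Bell Syst Tech J 38:611--656.
\bibitem[Tang et~al.(2026)]{TCLY}
Tang EYN, Chen Y, Li M, Yu Y (2026) Online change point detection under
heavy-tailedness and contamination. arXiv:2606.09737.
\bibitem[Touchette and Lloyd(2000)]{TL}
Touchette H, Lloyd S (2000) Information-theoretic limits of control. Phys Rev
Lett 84:1156--1159.
\bibitem[Witsenhausen(1968)]{Wits}
Witsenhausen HS (1968) A counterexample in stochastic optimum control. SIAM J
Control 6:131--147.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:analysis}}\label{app}

We write $o_T(1)$ for a term that vanishes as $T\to\infty$ with everything else
fixed. The constant $C$ may change from line to line. We often use telescoping:
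the $\E_T$-average of the increments of a nonnegative test function is at least
$-o_T(1)$, and it is $o_T(1)$ if the function is bounded.

\subsection{Proof of Lemma~\ref{lem:ent}}\label{app:lement}

\begin{proof}
The map $(x,z)\mapsto(x+f(z-x),\,z-x)$ is a composition of two shears. By
Fubini's theorem, it is a bijection that preserves Lebesgue measure. Hence
$(X',Z-X)$ has a density, and
\[
\Ent(X)+\Ent(Z)=\Ent(X',Z-X)\le\Ent(X')+\Ent(Z-X).
\]
The maximum entropy bound gives
$\Ent(Z-X)\le\Ent(Z)+\frac d2\log(1+\E\|X\|^2/d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ent}}\label{app:ent}

\begin{proof}
Take the outliers to be $\mu+\Delta U_t+Z_t$, where $U_t=G_t/\|G_t\|$ and the
$G_t$ are further independent standard Gaussian vectors. All second moments are
finite because $R<\infty$. Define
\[
a_t=\tfrac1d\E[\|X_t\|^2\mid B_t=1],\quad
b_t=\tfrac1d\E[\|X_t\|^2\mid B_t=0],\quad
q_t=\tfrac1d\E[\ip{X_t}{G_t}\mid B_t=1].
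\]
Pass to a sequence of $T$ along which their averages over $1\le t\le T$ converge
to $a,b,q$. With $b'=(1-\eps)b/\eps$ and $\ell=R/(\eps d)$, we have
$a+b'\le\ell$.

\emph{Step 1: an upper bound on $q$.}
Let $H_t=\frac2d\Ent(X_t\mid B_1,\dots,B_t)$, and condition on
$B_1,\dots,B_{t-1}$. If $B_t=0$, Lemma~\ref{lem:ent} applies with $f=\psi$. If
$B_t=1$, it applies conditionally on $G_t$ with $f=\psi(\Delta U_t+\cdot)$. By
induction, all these entropies are finite. Removing the conditioning on $G_t$
increases the entropy, on average over $B_1,\dots,B_{t-1}$, by
\[
I(G_t;X_t\mid B_1,\dots,B_{t-1},B_t=1)\ge I(G_t;X_t\mid B_t=1)
\ge-\tfrac d2\log(1-2kq_t+k^2a_t)
\]
for every real $k$. The first inequality holds because $G_t$ is independent of
the $B_i$. The second is the maximum entropy bound for $G_t-kX_t$. Applying
Jensen's inequality to the loss in Lemma~\ref{lem:ent}, separately for the two
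values of $B_{t-1}$, we obtain for $t\ge2$
\[
H_t-H_{t-1}\ge-\eps\log(1+a_{t-1})-(1-\eps)b_{t-1}-\eps\log(1-2kq_t+k^2a_t).
\]
Since $\E\|X_T\|^2=O(T)$, we have $H_T\le O(\log T)$. If $a=0$, then $q=0$.
Otherwise take $k=q/a$, average over $t$, and use Jensen's inequality again. In
the limit,
\[
1-\frac{q^2}{a}\ge\frac{e^{-b'}}{1+a}\ge\frac{1-b'}{1+a}.
\]
In both cases,
\begin{equation}\label{eq:q}
q^2\le\frac{a(a+b')}{1+a}\le\frac{\ell^2}{1+\ell}.
\end{equation}

\emph{Step 2: a lower bound on $q$.}
The variables $\|G_t\|$, $U_t$, $Z_t$ and $X_{t-1}$ are independent, so
\[
dq_t=\E\|G_t\|\cdot\E\ip{h(\Delta U_t-X_{t-1})}{U_t}.
\]
For a unit vector $u$ and $y=\Delta u-x$, we have
\[
\ip{h(y)}{u}\ge v-2(v+\|h(y)\|)\,\|x\|/\Delta .
\]
For $\|x\|\le\Delta/2$, this follows from the definition of $v_\Delta$ and from
$\|y/\|y\|-u\|\le2\|x\|/\Delta$. For larger $x$, the right side is below
$-\|h(y)\|$.

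Given $B_t=1$, the vector $h(\Delta U_t-X_{t-1})$ is a conditional mean of
$X_t-X_{t-1}$. Its long-run root mean square is therefore at most
$\sqrt{da}+\sqrt R\le2\sqrt{R/\eps}$. The Cauchy--Schwarz inequality and the
standard bound $\E\|G_t\|\ge d/\sqrt{d+1}$ now give
\[
\sqrt{d+1}\,|q|\ge v\Bigl(1-\frac{2\sqrt R}{\Delta}\Bigr)-\frac{4R}{\Delta\sqrt\eps}.
\]
Put $S=R/\sqrt{\eps(R+\eps d)}=\sqrt d\,\ell/\sqrt{1+\ell}$. By \eqref{eq:q}, the
left side is at most $\sqrt{1+1/d}\,S$. The right side is at least
$(1-\lambda)v-2\lambda S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

\begin{proof}
We may assume that $R=R(\psi)\le2\eps\Lambda$. Fix $\delta\in(0,1/2)$ and put
$L_0=\sqrt{2\Lambda}$. All estimates below are uniform in $d$, $\Delta$ and
$\psi$. Define
\[
A(a)=\E\min(\|\psi(a+Z)\|,1),\qquad m=\sup_aA(a).
\]
The function $A$ is $1$-Lipschitz, because the total variation distance between
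$\mathcal N(a,I_d)$ and $\mathcal N(a',I_d)$ is at most $\|a-a'\|$.

\emph{Step 1: $m$ is not too small.}
Take $Q=\mathcal N(\mu+a_0,I_d)$ with $\|a_0\|=\Delta$. For large $T$, the
functions
\[
\|x\|^2,\qquad\E\|x+\psi(Z-x)\|^2,\qquad\eps\,\E\|x+\psi(a_0+Z-x)\|^2
\]
have mean at most $C\eps\Lambda$ under the time-averaged law of $X_t$. Their sum
is thus at most $C\eps\Lambda$ at some point $x_0$, and so
\begin{equation}\label{eq:x0}
\|x_0\|^2\le C\eps\Lambda,\qquad\E\|\psi(Z-x_0)\|^2\le C\eps\Lambda,\qquad
\E V^2\le C\Lambda,
\end{equation}
where $V=\|\psi(a_0-x_0+Z)\|$. For small $\eps$ we have $\|x_0\|\le\Delta/2$, so
$\E V\ge v_0$. Since $V^2\le\min(V,1)(V+V^2)$, the Cauchy--Schwarz inequality
gives $m\ge v_0^2/(C\Lambda)$.

\emph{Step 2: the rule hardly moves at distances below $(1-\delta)L_0$.}
H\"older's inequality, applied to the Gaussian likelihood ratio, gives for every
measurable set $F$
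\[
\Pr(a+Z\in F)\le\Pr(Z-x_0\in F)^\delta
\exp\Bigl(\frac{\delta\|a+x_0\|^2}{2(1-\delta)}\Bigr).
\]
Take $F=\{\|\psi\|>\eps^{\delta/4}\}$. By \eqref{eq:x0},
$\Pr(Z-x_0\in F)\le C\Lambda\eps^{1-\delta/2}$. If $\|a\|\le(1-\delta)L_0$, the
exponential factor is at most $C\eps^{-\delta(1-\delta)}$. For such $a$ and small
$\eps$, it follows that
\[
A(a)\le\eps^{\delta/4}+C\Lambda\eps^{\delta^2/2}\le\eps^{\delta^2/4}.
\]

\emph{Step 3: balance.}
Choose $a_*$ with $A(a_*)\ge(1-\delta)m$, and now take
$Q=\mathcal N(\mu+a_*,I_d)$. Put $\tau=\Lambda^{-2}$ and
$f(x)=\min((\|x\|-\tau)_+,1)$. We have
$f(x+y)-f(x)\ge\min(\|y\|,1)-\tau-2\|x\|$. An outlier step from $x$ therefore
increases $f$ in expectation by at least $(1-\delta)m-\tau-3\|x\|$. A clean step
decreases $f$ in expectation by at most $A(-x)$, and it cannot decrease $f$ if
$\|x\|\le\tau$. Telescoping, Step 2 and Markov's inequality yield
\[
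\eps\bigl((1-\delta)m-\tau-3\sqrt R\bigr)
\le\eps^{\delta^2/4}\frac{R}{\tau^2}+m\,\frac{R}{(1-\delta)^2L_0^2}.
\]
By Step 1, the terms $\eps\tau$, $\eps\sqrt R$ and $\eps^{\delta^2/4}R/\tau^2$
are $o(\eps m)$. Hence $R\ge(2(1-\delta)^3-o(1))\,\eps\Lambda$, and it remains to
choose $\delta$ small.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}

\begin{proof}
We measure all vectors in units of $L$. Constants may depend on $\kappa$,
$\delta$, $K$ and $s_0$. Write $\psi=D+\phi$. By (C1), $\phi(y)\ne0$ only if
$\|y\|<K$. Thus $\|\phi\|\le K\rho_1$ and $\|\psi\|\le1$.

\emph{Step 1: speed.}
Let $\|a\|\ge2K$. If $\|N\|\le\|a\|/2$, then (C1) gives
$\ip{\psi(a+N)}{a}/\|a\|\ge\kappa-2\|N\|/\|a\|$. Otherwise this quantity is at
least $-1\ge\kappa-4\|N\|/\|a\|$. Its mean is therefore at least
$\kappa-4s/\|a\|$. Taking $\|a\|\ge\Delta/(2L)$ proves the bound on $v_\Delta$.

\emph{Step 2: one clean step.}
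Let $r=\|x\|$ and $x'=x+\psi(N-x)$. Let $\Omega$ be the event that the
conclusions of (C3) and (C4) hold, with $u$ parallel to $x$. Then
$\Pr(\Omega^c)\le2\eps^3$. On $\Omega$,
\[
\bigl|\|N-x\|^2-s^2-r^2\bigr|\le\beta(1+2r).
\]
So, when there is no jump, the step size is $\rho_0$ if $r\le\delta/4$ and
$\rho_1$ if $r>\delta$. If $r\le\delta$, there is no jump on $\Omega$, because
$\|x+c\|>r$ for every $c\in\cC$. If $r\ge\delta/4$, then for either step size
$\rho$ we have on $\Omega$
\[
\|x+\rho(N-x)\|^2\le(1-\rho)^2r^2+2\rho\beta r+\rho^2(s^2+\beta)\le(1-\rho)r^2 .
\]
If $r\le\delta/4$, we use instead
$\E\|x+\rho_0(N-x)\|^2=(1-\rho_0)^2r^2+\rho_0^2s^2$. Altogether,
\begin{align}
r\le\delta:&\quad\E\|x'\|^2\le(1-\rho_0)r^2+\rho_0^2s^2+C\eps^3,
\quad\text{and }\|x'-x\|\le K\rho_1\text{ on }\Omega;\label{eq:in}\\
r>\delta:&\quad\|x'\|\le r-\delta\rho_1/2\text{ on }\Omega.\label{eq:out}
\end{align}

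\emph{Step 3: the error without the pending jump.}
Let $D_t$ and $\phi_t$ be the values of $D$ and $\phi$ at step $t$. Put $B_0=0$,
$\xi_t=X_t-B_tD_t$ and $r_t=\|\xi_t\|$. Then
\[
\xi_{t+1}=\xi_t+B_tD_t+(1-B_{t+1})D_{t+1}+\phi_{t+1},
\]
so $\xi$ always moves by at most $2$. We distinguish five cases.
\begin{enumerate}
\item[(i)] $(B_t,B_{t+1})=(0,0)$. Then $\xi$ makes a clean step.
\item[(ii)] $(B_t,B_{t+1})=(0,1)$. Then $\xi$ moves by at most $K\rho_1$.
\item[(iii)] $(B_t,B_{t+1})=(1,0)$ and $r_t\le\delta$. The residual is
$N-\xi_t-D_t$. By (C2), or by (C3) if $D_t=0$, we have $D_{t+1}=-D_t$ with
probability at least $1-\eps^3$. In that event $\xi$ moves by at most $K\rho_1$.
\item[(iv)] $(B_t,B_{t+1})=(1,0)$ and $r_t>\delta$.
\item[(v)] $(B_t,B_{t+1})=(1,1)$. This has probability at most $\eps^2$.
\end{enumerate}
Put $m=\E_Tr_t^2$ and $n=\E_T[r_t^3\ind\{r_t>\delta\}]$, so that
$\E_Tr_t^3\le m+n$. If $B_t=1$, then $r_t\le r_{t-1}+B_{t-1}+K\rho_1$, and this
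bound is independent of $B_t$. Hence
\begin{equation}\label{eq:B}
\begin{gathered}
\E_T[B_tr_t]\le C\eps(\sqrt m+\rho_1),\qquad
\E_T[B_tr_t^2]\le C\eps(m+\eps),\\
\E_T[B_tr_t^3]\le C\eps(m+n+\eps).
\end{gathered}
\end{equation}

\emph{Step 4: the test function $r^4$.}
In case (i) with $r>\delta$, its expected increment is at most
$-\delta\rho_1r^3/4$, by \eqref{eq:out}. In case (i) with $r\le\delta$, write the
increment as $2r^2J+J^2$, where $J$ is the increment of $r^2$. By \eqref{eq:in}
and $\rho_1^4=\eps^3$, its mean is at most $C(\eps r^2+\eps^3)$. The expected
increment is at most $C(r^3+\eps^3)$ in cases (ii)--(iv), and at most $C(r^3+1)$
in case (v). Telescoping gives
\[
\tfrac14(1-\eps)\delta\rho_1\bigl(n-\E_T[B_tr_t^3]\bigr)
\le C\bigl(\eps(m+n)+\E_T[B_tr_t^3]+\eps^2\bigr)+o_T(1).
\]
By \eqref{eq:B} and $\eps/\rho_1=\eps^{1/4}$, it follows that
\begin{equation}\label{eq:n}
n\le C\eps^{1/4}(m+\eps)+o_T(1).
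\end{equation}

\emph{Step 5: the test function $\min(r^2,\delta^2)$.}
It cannot increase when $r>\delta$. When $r\le\delta$, its expected increment is
at most $-\rho_0r^2+\rho_0^2s^2+C\eps^3$ in case (i), at most $C\rho_1(r+\rho_1)$
in cases (ii) and (iii), and at most $\delta^2$ in case (v). Telescoping and
\eqref{eq:B} give
\[
(1-\eps)\rho_0\bigl(m-n/\delta-\E_T[B_tr_t^2]\bigr)
\le\rho_0^2s^2+\eps^2\delta^2+C\eps\rho_1(\sqrt m+\rho_1)+o_T(1).
\]
Divide by $\rho_0=\delta\eps$, and use \eqref{eq:B}, \eqref{eq:n} and
$\rho_1\sqrt m\le\eps^{1/4}(m+\eps)$. The result is
\[
m\le\delta\eps(1+s^2)+C\eps^{1/4}(m+\eps)+o_T(1).
\]
Thus $\limsup_Tm\le2\delta\eps(1+s_0^2)$ for small $\eps$. Finally,
$\|X_t\|\le r_t+B_t$, so $(\E_T\|X_t\|^2)^{1/2}\le\sqrt m+\sqrt\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

\begin{proof}
In both parts, every unit vector $u$ will have a codeword $c$ with
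$\ip cu\ge\kappa$. For $\|y\|\ge K$, we let $D(y)$ be a codeword that maximizes
$\ip cy$. This gives (C1). We verify (C3) through two observations, in which
$y=N-x$ and $c=D(y)\ne0$.

\emph{Far jumps.} Suppose that $\|N\|\le b$ and $\|y\|\ge K=(3b+1)/\kappa$. Then
$\kappa\|y\|\ge3b+1$ and $\kappa\|y\|\ge\kappa\|x\|-b$. Hence
\[
\|x+c\|^2\le\|x\|^2+2b+1-2\kappa\|y\|\le\|x\|^2-\kappa\|x\|,
\]
which implies $\|x+c\|\le\|x\|-\kappa/2$.

\emph{Near jumps.} If $\|x+c\|\le1/4$, then $\|x\|\ge3/4$, and again
$\|x+c\|\le\|x\|-\kappa/2$.

\medskip
(a) Let $\delta=1/16$ and $C_0=1/\beta$. Then $s\le\beta$, and $\|N\|\le\beta$
with probability at least $1-\eps^3$. Let $\cC$ be a maximal symmetric set of
unit vectors with pairwise distances at least $1$. By maximality, every unit
vector has inner product at least $1/2$ with some codeword. For $\|y\|<8$, let
$D(y)$ be the codeword within distance $1/8$ of $y$, or $0$ if there is none. On
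the event $\|N\|\le\beta$, the conclusions of (C2) and (C4) are immediate. That
of (C3) follows from the two observations with $b=1$.

\medskip
(b) Choose $\kappa<\kappa_1<\kappa_2<\kappa_3<(1+s^2)^{-1/2}$, and put
$\zeta=\min((\kappa_1-\kappa)/4,1/8)$. For a unit vector $c$, define
\[
A_c(\tau)=\{y:\ \|y-c\|\le s+\tau,\ \ip yc\ge1-\tau\}.
\]
Fix $\tau\in(0,\zeta)$ so small that
\[
(s+2\tau)^2<s^2+\zeta^2,\qquad
\frac{1-2\tau}{\sqrt{(1-2\tau)^2+(s+2\tau)^2}}\ge\kappa_3 .
\]
The component of $y\in A_c(2\tau)$ orthogonal to $c$ has norm at most $s+2\tau$.
Hence $y\in A_c(2\tau)$ implies $\ip cy\ge\kappa_3\|y\|$.

Draw $M=\lceil(1-\kappa_2^2)^{-d/2}\rceil$ independent uniform unit vectors
$c_i$, and let $\cC_0=\{\pm c_i\}$. Take a $\zeta$-net of the unit sphere and a
$\tau$-net of the ball of radius $2s+3$, each with $e^{O(d)}$ points. We require
two properties of $\cC_0$.

First, each point of the first net should have inner product at least $\kappa_1$
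with some $c_i$. By \eqref{eq:cap} and $\kappa_1<\kappa_2$, this fails at a given
point with probability doubly exponentially small in $d$.

Second, at each point $x$ of the second net, the sum
\[
S(x)=\sum_{i=1}^M\ \sum_{c=\pm c_i}\ind\{\|x+c\|\ge\zeta\}\,
\Pr\nolimits_N\bigl(N-x\in A_c(2\tau)\bigr)
\]
should be small. Its $M$ terms are independent. There is $\nu_1>0$, not depending
on $x$, such that for large $d$ each term and the mean $\E S(x)$ are at most
$e^{-\nu_1d}$. For the terms, this holds because $\|N-z\|$ concentrates around
$\sqrt{s^2+\zeta^2}>s+2\tau$ when $\|z\|=\zeta$, and is stochastically larger
when $\|z\|>\zeta$. For the mean, it follows by conditioning on $N$ and using
\eqref{eq:cap} with $\kappa_3>\kappa_2$. Since $e^z\le1+2z$ on $[0,1]$, we get
$\E\exp(e^{\nu_1d}S(x))\le e^2$. Therefore
\[
\Pr\bigl(S(x)>e^{-\nu_1d/2}\bigr)\le\exp\bigl(2-e^{\nu_1d/2}\bigr).
\]

By a union bound, some $\cC_0$ has the first property and has
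$S\le e^{-\nu_1d/2}$ on the second net. Fix this set. There is then $\nu_2>0$
such that, for \emph{every} $x\in\R^d$,
\begin{equation}\label{eq:unif}
\Pr\bigl(\exists c\in\cC_0:\ \|x+c\|\ge2\zeta,\ N-x\in A_c(\tau)\bigr)\le e^{-\nu_2d}.
\end{equation}
Indeed, if $\|x\|\le2s+3$, the probability is at most $S(\tilde x)$ for a net
point $\tilde x$ within $\tau$ of $x$. If $\|x\|>2s+3$, the event forces
$\|N\|>s+1$, because $A_c(\tau)$ lies in the ball of radius $s+2$.

Let $\cC$ be a maximal symmetric subset of $\cC_0$ with pairwise distances at
least $3\zeta$. Every unit vector then has inner product at least
$\kappa_1-4\zeta\ge\kappa$ with some $c\in\cC$. For $\|y\|<K$, let $D(y)$ be the
first $c\in\cC$ with $y\in A_c(\tau)$, or $0$ if there is none. Let
$\delta\le\tau/2$.

Property (C4) follows from Gaussian concentration. Property (C3) follows from
\eqref{eq:unif}, the bound $2\zeta\le1/4$, and the two observations with $b=s+1$.
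For (C2), let $c\in\cC$ and $\|x\|\le\delta$. Outside an event of exponentially
small probability, $\|N\|\le s+\tau/2$ and $\ip Nc\ge-\tau/2$. Then $N+c-x$ lies
in $A_c(\tau)$ and has norm less than $K$. Every other $c'\in\cC$ satisfies
$\|x-c+c'\|\ge2\zeta$, so \eqref{eq:unif} at the point $x-c$ excludes all of them
except with probability $e^{-\nu_2d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

\begin{proof}
(a) Use Lemmas~\ref{lem:dyn} and~\ref{lem:code}(a) with $s_0=1$ and
$L=C_0(\sqrt d+\sqrt{6\Lambda})+4v$. For $\Delta\ge32L$, the speed is at least
$L/4\ge v$, and the error is at most $C\eps L^2$.

\medskip
(b) Fix $\ell>P(w)$, and put $L=\sqrt{\ell d}$ and $s=s_0=\ell^{-1/2}$. Since
$\ell^2>w^2(1+\ell)$, we can choose $\kappa$ with
$w/\sqrt\ell<\kappa<(1+s^2)^{-1/2}$. Fix a small $\delta$. Because
$d/\Lambda\to\infty$, the code of Lemma~\ref{lem:code}(b) eventually has failure
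probability at most $\eps^3$. Lemma~\ref{lem:dyn} then gives
\[
v_\Delta(\psi)\ge\sqrt{\ell d}\,(\kappa-o(1))\ge w\sqrt d,\qquad
R(\psi)\le\eps\ell d\bigl(1+\sqrt{2\delta(1+1/\ell)}\bigr)^2 .
\]
Let $\delta\downarrow0$, and then $\ell\downarrow P(w)$.

\medskip
(c) Constants may now depend on $d$. In units of $L$, the jump in
\eqref{eq:fixed} satisfies (C1) with $\kappa=d^{-1/2}$ and $K=\sqrt d$. The
periodic term is uniformly $o(1)$. Step 1 of Appendix~\ref{app:dyn} therefore
gives $v_\Delta(\psi)\ge L(d^{-1/2}-o(1))\to\infty$. We bound the error in two
steps.

\emph{Step 1: the error modulo $L$.}
Fix a coordinate $i$, and let $\vartheta=2\pi X_{t,i}/L$. Modulo $2\pi$, one step
adds $\rho\chi$ to $\vartheta$, where $|\chi|\le1$. In a clean step,
$\chi=\sin(2\pi Z_i/L-\vartheta)$. With $\sigma=e^{-2\pi^2/L^2}$, this has mean
$-\sigma\sin\vartheta$ and second moment $(1-\sigma^4\cos2\vartheta)/2$.
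Allowing for outliers, we get for small $\eps$, given the past,
\[
|\E\chi+(1-\eps)\sigma\sin\vartheta|\le\eps,\qquad L^{-2}\le\E\chi^2\le1 .
\]
Put $u=1-\cos\vartheta$. The first two derivatives of $u^2$ in $\vartheta$ are
$2u\sin\vartheta$ and $2u(3-2u)$. By Taylor's formula and
$2\eps|\sin\vartheta|\le\frac12\sin^2\vartheta+2\eps^2$, the expected increment
of $u^2$ is at most
\[
-\tfrac12\rho u\sin^2\vartheta+2\eps^2\rho u+\rho^2u(3-2u)\,\E\chi^2+C\rho^3 .
\]
If $u\ge7/4$, then $u(3-2u)\le-7/8$. Since $\eps^2$ and $\rho^2$ are
$o(\rho/L^2)$, the increment is then at most $-\rho^2/(2L^2)$. If $u<7/4$, then
$\sin^2\vartheta\ge u/4$, and the increment is at most
\[
-\rho u^2/8+4\rho^2u+C\rho^3\le-\rho^2u+(C+50)\rho^3 .
\]
In both cases it is at most $-\rho^2u/(4L^2)+C\rho^3$. Telescoping gives
$\E_Tu\le C\rho L^2+o_T(1)$. Let $\omega(x)$ be the distance from $x$ to
$L\mathbb Z^d$. Since $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ on $[-\pi,\pi]$,
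\begin{equation}\label{eq:phase}
\limsup_T\E_T\,\omega(X_t)^2\le C\rho L^4=o(\eps).
\end{equation}

\emph{Step 2: the jumps.}
Put $z=\|x\|_1/L$ and $F(z)=z(z+1)(2z+1)/6$, so that $F(z)-F(z-1)=z^2$. Any step
changes $z$ by at most $1+d\rho$, and hence increases $F$ by at most
$(1+o(1))(1+z)^2$. For a clean step from $x$, there are three cases.

Suppose first that $\|x\|_\infty\ge2L$, or that $\omega(x)\le1<\|x\|$. With
probability $1-o(1)$ we have $\|Z\|_\infty\le b-1$. The rule then jumps toward
zero in a coordinate with $|x_j|\ge L-1$, so $z$ falls by at least $1-2/L-d\rho$.
As $z\ge1-1/L$, the expected increment of $F$ is at most $-(1-o(1))z^2$.

Suppose next that $\|x\|\le1$. A jump has probability at most
$2de^{-(L_0+b-1)^2/2}=o(\eps)$, so the expected increment is at most
$o(\eps)+C\rho=o(\eps)$. Here $z^2\le C\omega(x)^2$.

In the remaining case, $\omega(x)>1$ and $z\le2d$, and the increment is at most
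$C$.

In every case, the expected increment in a clean step is at most
$-(1-o(1))z^2+C\omega(x)^2+o(\eps)$. Let $m=\E_T\|X_t\|_1^2/L^2$. Telescoping and
\eqref{eq:phase} give
\[
(1-o(1))\,m\le(1+o(1))\,\eps(1+\sqrt m)^2+o(\eps)+o_T(1).
\]
Hence $\limsup_Tm\le(1+o(1))\eps$, and
$R(\psi)\le(1+o(1))\eps L^2=(2+o(1))\eps\Lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm:up}. For the lower bounds, let
$v_\Delta(\psi)\ge w\sqrt d$ and put $\ell=R(\psi)/(\eps d)$. If $\ell\le P(w)$,
then $\lambda\to0$ in Theorem~\ref{thm:ent}, and so
\[
w\le\bigl(\sqrt{1+1/d}+o(1)\bigr)\,\ell/\sqrt{1+\ell}.
\]
Therefore $\ell\ge P(w)-o(1)$ when $d\to\infty$, and eventually $\ell\ge P(w/2)$
in every dimension. Theorem~\ref{thm:log} with $v_0=w$ gives
$R(\psi)\ge(2-o(1))\eps\Lambda$ in every dimension. These bounds imply all three
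claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weight}}\label{app:weight}

\begin{proof}
We may assume that $R=R(\psi)\le d/4$. Since $v_\Delta(\psi)\ge v$, there is a
point $y_0$ with $\|\psi(y_0)\|\ge v$. As $g\le1$, we have $\|y_0\|\ge v$. Let
$Q$ be the point mass at $\mu+y_0/2$, and put $m=\E_T\|X_t\|^2$. We bound the
increments of $\|X_t\|^2$ from below.

\emph{Outlier steps.}
If $\|x\|\le v/4$, the residual has norm between $\|y_0\|/4$ and $\|y_0\|$. By
the monotonicity of $g$, the step has length at least $v/4$. So for every $x$,
the new error $x'$ satisfies $\|x\|+\|x'\|\ge v/4$. Hence
$\|x'\|^2-\|x\|^2\ge v^2/32-2\|x\|^2$.

\emph{Clean steps.}
The expected increment from $x$ is
$\Gamma(x)=2\ip{x}{\E\psi(Z-x)}+\E\|\psi(Z-x)\|^2$. We claim that
$\E_T\Gamma(X_t)\ge-Cm^2/d$ for large $T$. Put $\bar g(x)=\E g(\|Z-x\|)$.
Pairing $Z$ with its reflection in $x^\perp$ shows that
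$\E[\ip xZ\,g(\|Z-x\|)]\ge0$. Therefore
\begin{equation}\label{eq:refl}
\ip{x}{\E\psi(Z-x)}\ge-\bar g(x)\|x\|^2 .
\end{equation}

Let $d\ge3$. Since $\E\|Z-x\|^{-2}\le\E\|Z\|^{-2}=1/(d-2)$, the Cauchy--Schwarz
inequality gives $\E\|\psi(Z-x)\|^2\ge(d-2)\bar g(x)^2$. The function $\bar g(x)$
is nonincreasing in $\|x\|$. With $k=\E_T\bar g(X_t)$, Chebyshev's association
inequality gives $\E_T[\bar g(X_t)\|X_t\|^2]\le km$. Hence
\[
\E_T\Gamma(X_t)\ge-2km+(d-2)k^2\ge-m^2/(d-2).
\]

Let $d\le2$, and put $J^2=\int_{\|y\|\le1}\|\psi(y)\|^2\,dy$, so that
$g(1)\le CJ$. Write $\psi=\psi_0+\psi_1$ with $\psi_1(y)=g(\max(\|y\|,1))\,y$.
Inequality \eqref{eq:refl}, applied to $\psi_1$, gives
$\ip{x}{\E\psi_1(Z-x)}\ge-CJ\|x\|^2$. The function $\psi_0$ is odd, vanishes
outside the unit ball, and satisfies $\|\psi_0\|\le\|\psi\|$. As the Gaussian
density is Lipschitz, $\|\E\psi_0(Z-x)\|\le CJ\|x\|$. Moreover,
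$\E\|\psi(Z-x)\|^2\ge J^2/C$ when $\|x\|\le1$. Since $R\le1/2$, this set has
time-averaged probability at least $1/3$ for large $T$. Thus
$\E_T\Gamma(X_t)\ge-CJm+J^2/C$, and minimizing over $J$ proves the claim.

\emph{Balance.}
Because $\liminf_T\E\|X_T\|^2\le R$, the average increment tends to $0$ along a
subsequence. Combining the two kinds of step gives
\[
\eps v^2/32\le2\eps R+CR^2/d .
\]
Hence $R\ge v^2/128$ or $R\ge C^{-1}v\sqrt{\eps d}$.
\end{proof}

\end{document}
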